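# The sample complexity of inferring deterministic causal relations

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many noise-free observations are needed to tell cause from effect when the independence postulate of Information Geometric Causal Inference (IGCI) holds exactly. The reference measure is uniform on $[0,1]^d$. The function and its inverse are bounded in $C^{1+\alpha}$, and the entropies of cause and effect differ by at least a small number $\Delta$. For $d=1$ and arbitrary input densities, we determine the sample complexity up to constants at every error probability $\delta\le 1/3$. At fixed $\delta$, the usual IGCI estimator has the optimal order if and only if $\alpha\ge 1/\sqrt2$. Below this threshold it can be improved by exactly a factor of order $\log(1/\Delta)$. For $d\ge2$ and arbitrary input densities, no finite sample size suffices uniformly, whatever the method. If the input density lies between two positive constants, the sample complexity is $\Delta^{-\max(1,d/\alpha)+o(1)}$, and for $\alpha<d$ we also find the leading subpolynomial correction.

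## 1 Introduction

When two variables are linked by an invertible function $Y=f(X)$, there are neither conditional independences nor residuals from which to read off the causal direction. Daniušis et al. [2010] showed that the direction can nevertheless be identified. They express the independence of the input density and the function as an orthogonality in information space, and deduce that the effect is further from a reference measure than the cause. For the uniform reference measure on $[0,1]$, their method IGCI infers $X\to Y$ if

$$\hat C_m:=\frac1{m-1}\sum_{i=1}^{m-1}\log\frac{y_{i+1}-y_i}{x_{i+1}-x_i}\qquad(x_1<\dots<x_m)\tag{1}$$

is negative. They leave open how confident such a decision can be, and they suggest that the estimators carry over to higher dimensions.

Later work extended the geometric theory [Janzing et al., 2012], interpreted (1) as a likelihood ratio for particular generating models [Janzing et al., 2014], and compared estimators empirically [Mooij et al., 2016]. We know of no lower bound on the sample size required under the postulate. Minimax results for entropy estimation [Han et al., 2020] do not settle the question. They need smooth densities, and they use neither the pairing of the observations nor the postulate.

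The following example shows why the absence of noise does not make the problem easy.

**Example 1 (oscillations between the data points)**
Let $1/\ell$ be an integer, let $t$ be small, and put

$$f(x)=x-\frac{t\ell}{2\pi}\sin\frac{2\pi x}{\ell},\qquad p_X(x)=1+\frac12\cos\frac{2\pi x}{\ell}.$$

The quantity that (1) estimates is $\int p_X\log f'=-t/4+O(t^2)$. But across a gap much longer than $\ell$, the slope of $f$ differs from $1$ by much less than $t$. For $m\ll1/\ell$, only the few unusually close pairs of points see the oscillation.

One can try to give these close pairs more weight. We determine how much can be gained by this or any other device. Section 2 states the results, Section 3 constructs the estimators, and Section 4 proves the matching lower bounds.

The duality between polynomial approximation and moment matching that we use goes back to Lepski et al. [1999]. Logarithmic gains in sample size are known for functionals of discrete distributions [Valiant and Valiant, 2011, Jiao et al., 2015], and our treatment of Poisson counts by Chebyshev polynomials follows Wu and Yang [2016, 2019]. In noisy regression, corrections by higher-order statistics were developed by Robins et al. [2008], and moment matching over rough design densities appears in Aronow and Lopatto [2026]. Subpolynomial factors like the one in Theorem 3 are also familiar from work on rough designs. The additional difficulties here are that $f$ is observed exactly, and that every model in a lower bound must satisfy the postulate exactly.

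## 2 The decision problem

### 2.1 Forward and backward models

Fix $d\ge1$, $\alpha>0$ and $L>0$. Let $u$ be the uniform density on $Q=[0,1]^d$. The $C^s$ norm controls the derivatives up to order $\lceil s\rceil-1$ and the Hölder constant, with exponent $s-\lceil s\rceil+1$, of the highest ones. Let $\mathcal F$ be the set of orientation-preserving diffeomorphisms $f$ of $Q$ with

$$\|f-\mathrm{id}\|_{C^{1+\alpha}}\le L,\qquad \|f^{-1}-\mathrm{id}\|_{C^{1+\alpha}}\le L .$$

By the inverse function theorem, $f\in\mathcal F$ whenever $f-\mathrm{id}$ has compact support in the interior of $Q$ and sufficiently small $C^{1+\alpha}$ norm.

Positive constants $c,C$ may change from line to line and depend only on parameters that have been fixed. The symbol $\asymp$ denotes equality up to such constants.

Write $h:=\log\det\nabla f$, so that $\|h\|_{C^\alpha}\le C$. With $S$ denoting differential entropy, the IGCI score is

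$$C_{X\to Y}=S(p_Y)-S(p_X)=\int h\,p_X .$$

Let $u_f$ be the image of $u$ under $f$. Since $\int e^h=1$, the irregularities of $f$ and $f^{-1}$ are

$$D_+:=D(u_f\|u)=-\int h=\int(e^h-1-h),$$

$$D_-:=D(u_{f^{-1}}\|u)=\int he^h=\int(he^h-e^h+1).$$

In particular, $D_\pm\asymp\int h^2$. We use Postulate 2 of Daniušis et al. [2010] with the uniform reference measure.

**Postulate (additivity of irregularities)**
*If $X\to Y$, then $D(p_Y\|u)=D(p_X\|u)+D(u_f\|u)$.*

Accordingly, a density $p_X$ together with $f\in\mathcal F$ is called a

$$\textit{forward model if }\ C_{X\to Y}=-D_+,\qquad \textit{backward model if }\ C_{X\to Y}=D_- .\tag{2}$$

Exchanging $X$ and $Y$ exchanges the two classes. The *strength* of a model is $D:=|C_{X\to Y}|$.

**Lemma 1 (size of the log-Jacobian)**
Every model satisfies $\int h^2\le CD$ and $\|h\|_\infty\le CD^{\alpha/(2\alpha+d)}$.

**Proof**: The first bound follows from (2). On a subcube of side $\ell$ containing $x$, the function $h$ is within $C\ell^\alpha$ of its Taylor polynomial. Equivalence of norms on polynomials of fixed degree gives $|h(x)|\le C(\ell^{-d/2}\|h\|_2+\ell^\alpha)$. Take $\ell=\min(1,D^{1/(2\alpha+d)})$ and note that $D\le C$. □

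### 2.2 Sample complexities

Let $m^*(\Delta,\delta)$ be the smallest $m$ for which some rule, possibly randomized, uses $m$ i.i.d. pairs $(x_i,f(x_i))$ and errs with probability at most $\delta$ on every model of strength at least $\Delta$. The rule may depend on all parameters of the problem.

For $d=1$, define $m^{\rm IGCI}(\Delta,\delta)$ in the same way for the rule given by the sign of (1). As the domain is known, the data are not rescaled to their empirical range. Throughout,

$$\Lambda:=\log\frac1\Delta,\qquad\beta:=\frac{2\alpha+2}{2\alpha+1}\in(1,2).$$

**Theorem 1 (arbitrary densities on the interval)**
*Let $d=1$. There is $\Delta_0>0$ such that, uniformly in $\Delta\le\Delta_0$ and $\delta\le1/3$,*

$$m^*(\Delta,\delta)\asymp\frac{\Delta^{-1/\alpha}}{\Lambda}+\Delta^{-\beta}\log\frac1\delta,\qquad m^{\rm IGCI}(\Delta,\delta)\asymp\Delta^{-1/\alpha}+\Delta^{-\beta}\log\frac1\delta .$$

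The inequality $1/\alpha\le\beta$ is equivalent to $\alpha\ge1/\sqrt2$. In this range IGCI is optimal, although it uses no knowledge of $\alpha$, $L$ or $\Delta$. For smaller $\alpha$ and fixed $\delta$, it loses exactly a factor of order $\Lambda$.

**Theorem 2 (arbitrary densities in higher dimensions)**
*Let $d\ge2$. For every $\alpha$ and $L$ there is $\Delta_0>0$ such that $m^*(\Delta,\delta)=\infty$ for all $\Delta\le\Delta_0$ and $\delta<1/2$.*

Bounds on the density restore finiteness. Fix $0<a<1<b$. Let $m^*_{a,b}(\Delta)$ be the sample complexity at $\delta=1/3$ when the density of the cause takes values in $[a,b]$, and put

$$\tau(a,b):=\log\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a}.$$

**Theorem 3 (bounded densities)**
*Let $d\ge1$ and $\Delta\to0$. If $\alpha\ge d$, then $m^*_{a,b}(\Delta)\asymp1/\Delta$. If $\alpha<d$, then*

$$\log m^*_{a,b}(\Delta)=\frac d\alpha\Big(\Lambda-(2+o(1))\sqrt{\tau(a,b)\,\Lambda}\Big).$$

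## 3 Empirical estimators

This section proves the upper bounds. We write $T_k$ for the Chebyshev polynomial of degree $k$.

### 3.1 Confidence of the slope estimator

**Lemma 2 (deviation of the slope estimator)**
Let $d=1$. For every model of strength $D>0$, every $m\ge2$ and every $y>0$,

$$P\Big(|\hat C_m-C_{X\to Y}|\ge y+Cm^{-\min(\alpha,1)}\Big)\le2\exp\big(-c\,m\,y^2D^{\beta-2}\big).$$

**Proof**: By the mean value theorem, the $i$-th summand of (1) differs from $h(x_i)$ by at most $C(x_{i+1}-x_i)^{\min(\alpha,1)}$. The gaps sum to at most $1$, so Jensen's inequality gives

$$\Big|\hat C_m-\frac1m\sum_i h(x_i)\Big|\le Cm^{-\min(\alpha,1)}.$$

Lemma 1 gives $\|h\|_\infty^2\le CD^{2-\beta}$. Now apply Hoeffding's inequality. □

Taking $y=D/2$ proves the upper bound on $m^{\rm IGCI}$, and hence on $m^*$ when $\alpha\ge1/\sqrt2$.

Taking $y=D+z$ gives a confidence statement that does not involve the unknown strength:

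$$P\Big(\text{IGCI errs and }|\hat C_m|\ge z+Cm^{-\min(\alpha,1)}\Big)\le2e^{-cmz^\beta}.\tag{3}$$

### 3.2 Corrections across scales

The two remaining upper bounds use a common scheme. From $6n$ pairs we can extract, except with probability $e^{-n}$, three independent Poisson samples $\mathcal P_0,\mathcal P_1,\mathcal P_2$ of mean size $n$.

Dyadic cubes of side $2^{-j}$ form *level* $j$. We write $I_j(x)$ for the cube of level $j$ containing $x$, and $I'$ for the parent of $I$. Cubes of probability zero are ignored.

For each cube $I$ of level $j\ge j_0$ we will specify a local estimate $G_I$. It is computed from a fixed number of randomly selected points of $\mathcal P_{j\bmod2}$ in $I$, and it always satisfies

$$|G_I(x)-h(x)|\le C_12^{-j\alpha}\qquad(x\in I).\tag{4}$$

If the required points are missing, we define $G_I$, for the analysis only, by fresh draws from the appropriate conditional distributions. Then $G_I$ is independent of the counts that decide its availability.

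We will also specify weights $\omega_I$. They depend only on these counts for $I$ and $I'$, and they vanish unless both $G_I$ and $G_{I'}$ are available.

Let $J\ge j_0$ be minimal with $C_12^{-J\alpha}\le\Delta/8$. We infer $X\to Y$ if the following statistic is negative:

$$T:=\sum_{x\in\mathcal P_2}\Big[G_{I_{j_0}(x)}(x)+\sum_{j=j_0+1}^J\omega_{I_j(x)}\big(G_{I_j(x)}-G_{I_{j-1}(x)}\big)(x)\Big].$$

Telescoping gives

$$T=\sum_{x\in\mathcal P_2}G_{I_J(x)}(x)+\sum_{j=j_0+1}^JZ_j,\qquad Z_j:=\sum_{I\text{ of level }j}(\omega_I-1)\sum_{x\in\mathcal P_2\cap I}(G_I-G_{I'})(x).$$

Within one $Z_j$, the groups of terms belonging to different parents are independent. With $\lambda_I:=nP(X\in I)$, independence and (4) yield

$$|\mathbb EZ_j|\le C2^{-j\alpha}\sum_{I\text{ of level }j}\lambda_I\,|\mathbb E\omega_I-1|.\tag{5}$$

For a model of strength $D\ge\Delta$, the decision is correct whenever

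$$|\mathcal P_2|\ge\frac n2,\qquad\Big|\frac1{|\mathcal P_2|}\sum_{x\in\mathcal P_2}h(x)-C_{X\to Y}\Big|\le\frac D4,\qquad\sum_j|Z_j|\le\frac{n\Delta}4 .\tag{6}$$

Indeed, the first sum in the telescoped expression then has the right sign and modulus at least $5n\Delta/16$.

### 3.3 Arbitrary densities on $[0,1]$

We need weights that vanish on counts below two but have mean close to one.

**Lemma 3 (weights for close pairs)**
For every $k\ge1$ there is $v:\mathbb N_0\to\mathbb R$ with $v(0)=v(1)=0$, $v(N)=1$ for $N\ge2k$, and $|v|\le e^{Ck}$, such that for $N\sim\mathrm{Poisson}(\lambda)$,

$$|1-\mathbb Ev(N)|\le C\min\Big(1,\frac1{k\lambda}\Big).$$

**Proof**: Put

$$F(\lambda):=\frac{2}{k\lambda}\Big(1-T_k\big(1-\tfrac{\lambda}{2k}\big)\Big).$$

This is a polynomial of degree $k-1$ with $F(0)=1$ and $F'(0)=-(k^2-1)/(12k)$. On $[0,4k]$ we have $0\le F\le\min(1,4/(k\lambda))$. For $\lambda>4k$ we have $|T_k(1-\frac{\lambda}{2k})|\le(\lambda/k)^k\le e^{\lambda/2}$. Hence

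$$e^{-\lambda}F(\lambda)^2\le\min\big(1,16/(k\lambda)^2\big)\qquad\text{for all }\lambda>0.$$

Let $\rho:=1-2F'(0)\le2k$ and write $(1+\rho\lambda)F(\lambda)^2=\sum_{l<2k}r_l\lambda^l$. Then $r_0=r_1=1$. Define $v(l):=1-l!\,r_l$, with $r_l=0$ for $l\ge2k$. We obtain

$$1-\mathbb Ev(N)=e^{-\lambda}(1+\rho\lambda)F(\lambda)^2,$$

which gives the last claim. The absolute values of the coefficients of $T_k(1-y)$ sum to $T_k(2)\le4^k$. Therefore $|r_l|\le e^{Ck}(2k)^{-l}$, and $l!\le(2k)^l$ gives $|v|\le e^{Ck}$. □

**Proof of the upper bound on $m^*$ for $\alpha<1/\sqrt2$**: Take

$$n:=\Big\lceil K\big(\Delta^{-1/\alpha}/\Lambda+\Delta^{-\beta}\log(1/\delta)\big)\Big\rceil,\qquad k:=\lfloor c_2\Lambda\rfloor .$$

Here $c_2$ is so small that $B:=\max|v|$ satisfies $B^2\le\Delta^{-(\beta-1)/4}$, and $K\ge1$ is a large constant.

Let $j_0=0$. For $I$ of level $j\ge1$, let $N_I$ count the points of $\mathcal P_{j\bmod2}$ in $I$. Let $G_I$ be the logarithm of the slope through two of them, and put $v_I:=v(N_I)$. For $I=[0,1]$ put $G_I:=0$ and $v_I:=1$. Each $G_I$ is a value of $h$ on $I$, so (4) holds because $\alpha<1$. Set $\omega_I:=v_Iv_{I'}$.

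*Bias.* The two factors of $\omega_I$ are independent and $\lambda_I\le\lambda_{I'}$. Lemma 3 therefore gives $\lambda_I|\mathbb E\omega_I-1|\le C/k$. By (5) and $2^J\asymp\Delta^{-1/\alpha}$,

$$\sum_j|\mathbb EZ_j|\le\frac Ck\sum_{j\le J}2^{j(1-\alpha)}\le\frac{C\Delta^{1-1/\alpha}}{k}\le\frac{n\Delta}8$$

if $K$ is large.

*Fluctuations.* Let $M_I:=|\mathcal P_2\cap I|$. Let $E_I$ be the event that one of the counts used in $\omega_I$ is below $2k$. The term of $Z_j$ belonging to $I$ has modulus at most $CB^22^{-j\alpha}M_I1_{E_I}$.

A Poisson variable $N$ of mean $\lambda$ has $\mathbb E2^{-N}=e^{-\lambda/2}$, so $P(E_I)\le2\cdot4^ke^{-\lambda_I/2}$. Since $M_I$ is independent of $E_I$,

$$\mathbb E(3/2)^{M_I1_{E_I}}\le1+e^{\lambda_I/2}P(E_I)\le1+2\cdot4^k .$$

Thus $M_I1_{E_I}$ has subexponential norm at most $Ck$. Put $y:=\log(6J/\delta)$ and apply Bernstein's inequality to the independent groups. With probability at least $1-\delta/3$, simultaneously for all $j$,

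$$|Z_j-\mathbb EZ_j|\le CkB^22^{-j\alpha}\big(\sqrt{2^jy}+y\big).$$

Our choice of $n$ gives $y/n\le C\Lambda\Delta^\beta$ and $2^{j(1-2\alpha)}/n\le C\Lambda(\Delta^{1/\alpha}+\Delta^2)\le C\Lambda\Delta$. Consequently, for small $\Delta$,

$$\sum_j|Z_j-\mathbb EZ_j|\le Cn\Lambda^3B^2\Delta^{(1+\beta)/2}\le\frac{n\Delta}8 .$$

By a Poisson tail bound, Hoeffding's inequality and Lemma 1, the first two conditions of (6) fail with probability at most $e^{-cn}+2e^{-cn\Delta^\beta}$. For large $K$, all failure probabilities sum to at most $\delta$. □

### 3.4 Bounded densities on $[0,1]^d$

**Proof of the upper bounds in Theorem 3**: Fix $\varepsilon\in(0,1/2]$. Put $[a',b']:=[ae^{-\varepsilon},be^\varepsilon]$, $\tau':=\tau(a',b')$ and $\gamma:=\alpha/d$. Up to rounding, choose

$$n:=K/\Delta\quad\text{if }\gamma\ge1,\qquad\gamma\log n:=\Lambda-2(1-\varepsilon)\sqrt{\tau'\Lambda}\quad\text{if }\gamma<1 .$$

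In both causal directions $p_X\le C$, so $\mathrm{Var}\,h(X)\le CD$. By Chebyshev's inequality, the first two conditions of (6) fail with probability at most $C/(n\Delta)$. This is small for large $K$ and small $\Delta$.

*Local estimates.* Let $q$ be the dimension of the space of polynomials of degree at most $\lceil\alpha\rceil$ on $\mathbb R^d$. Choose $q$ interior points of $Q$ at which interpolation is uniquely solvable. Surround them by disjoint cubes so small that interpolation from any one point in each is uniformly bounded. Their scaled copies in a dyadic cube $I$ are the *probes* of $I$.

Interpolate $f$ by a polynomial map $\hat f$ from one data point in each probe, and put $G_I:=\log\det\nabla\hat f$. Comparison with the Taylor polynomial gives $|\nabla\hat f-\nabla f|\le C2^{-j\alpha}$ on $I$. So (4) holds for all large $j$.

Write $\lambda_j:=n2^{-jd}$, and let $j_0$ be the last level with $\lambda_j\ge\log^2n$. As $p_X\ge c$, all probes of this level are occupied with probability $1-o(1)$.

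*Reduction to $a'\le p_X\le b'$.* If $\sup_x|G_{I_{j_0}(x)}(x)|>\varepsilon/2$, we omit the levels $j>j_0$ from $T$. For large $n$, this always happens when $\|h\|_\infty>\varepsilon$ and never when $\|h\|_\infty\le\varepsilon/4$.

If $\|h\|_\infty>\varepsilon/4$, Lemma 1 gives $D\ge c$. The error (4) at level $j_0$ is then below $D/8$, and the shortened statistic has the right sign under the first two conditions of (6). It remains to analyze the full statistic when $\|h\|_\infty\le\varepsilon$. In that case $a'\le p_X\le b'$ in both directions.

*Weights.* The counts $N_1,\dots,N_{2q}$ in the probes of $I$ and $I'$ are independent Poisson variables with means $\nu_iw_i$. Here $\nu_i\ge c\lambda_j$ is known, and $w_i\in[a',b']$ is the average of $p_X$ over the probe.

Let $z$ map $[a',b']$ affinely and increasingly onto $[-1,1]$. The Chebyshev series of $1/w$ is

$$\frac1w=\frac1{\sqrt{a'b'}}\Big(1+2\sum_{l\ge1}(-1)^le^{-\tau'l}\,T_l(z(w))\Big).$$

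Multiply these series for $w_1,\dots,w_{2q}$, keep the terms whose indices sum to at most $k$, and multiply by $w_1\cdots w_{2q}$. The resulting polynomial has degree at most $k+2q$, and the absolute values of its coefficients sum to at most $e^{Ck}$. It is within $Ck^{2q}e^{-\tau'k}$ of $1$ on $[a',b']^{2q}$.

Define $\omega_I$ by replacing each power $w_i^l$ in this polynomial by its unbiased estimate

$$N_i(N_i-1)\cdots(N_i-l+1)/\nu_i^l .$$

Then $\omega_I=0$ if any probe is empty. The displayed estimate has second moment $\sum_{p}\binom lp^2p!\,\nu_i^{-p}\le(1+l/\nu_i)^l$. Hence

$$|\mathbb E\omega_I-1|\le Ck^{2q}e^{-\tau'k},\qquad\mathbb E\omega_I^2\le e^{Ck}(1+Ck/\lambda_j)^{k+2q}.\tag{7}$$

At level $j$ we use

$$U_j:=\max\big(\log(1/\lambda_j),(\log n)^{1/3}\big),\qquad k:=\lfloor(1-\varepsilon)(\log n)/U_j\rfloor .$$

By the choice of $n$ and $J$, we have $U_j=O(\sqrt{\log n})$ for $j\le J$. Also $k\le(\log n)^{2/3}$. Thus (7) gives $\mathbb E\omega_I^2\le n^{1-\varepsilon+o(1)}$.

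*Error.* Note that $2^{-j\alpha}=(\lambda_j/n)^\gamma$, and that $\lambda_j<\log^2n$ for $j>j_0$. Independence of the groups gives

$$\mathrm{Var}\,Z_j\le C2^{jd}\,2^{-2j\alpha}(\lambda_j+\lambda_j^2)\,n^{1-\varepsilon+o(1)}\le n^{2-2\gamma-\varepsilon+o(1)}.$$

If $U_j=\log(1/\lambda_j)$, then (5) and (7) give

$$\frac{|\mathbb EZ_j|}n\le\frac{(\log n)^C}{n^\gamma}\exp\Big(-\gamma U_j-\frac{(1-\varepsilon)\tau'\log n}{U_j}\Big)\le\frac{(\log n)^C}{n^\gamma}\,e^{-2\sqrt{(1-\varepsilon)\gamma\tau'\log n}}.$$

On the other levels $k\asymp(\log n)^{2/3}$, and the final bound holds as well. For large $n$ it also dominates $\sqrt{\mathrm{Var}\,Z_j}/n$. Summed over the $O(\log n)$ levels, it is $o(\Delta)$ for either choice of $n$. For $\gamma<1$ this uses $\sqrt{1-\varepsilon}>1-\varepsilon$.

By Markov's inequality, the last condition of (6) holds with probability $1-o(1)$. So $m^*_{a,b}\le6n$ for small $\Delta$. Finally, $\tau'\to\tau(a,b)$ as $\varepsilon\to0$. □

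## 4 Lower bounds

Let $e_1$ be the first unit vector. Fix $\psi\in C_c^\infty((1/2,1)^d)$ with $\int(\partial_1\psi)^2=1$.

### 4.1 Two inputs for the same function

Suppose that a forward and a backward model share the function $f$ and have $X$-densities $p$ and $\tilde p$. If $m$ pairs distinguish them with error at most $\delta\le1/3$, the data processing inequality gives

$$m\,D(p\|\tilde p)\ge(1-2\delta)\log\frac{1-\delta}\delta\ge c\log\frac1\delta .\tag{8}$$

**Bounded densities.** Take $f=\mathrm{id}+s\psi e_1$, with $s\asymp\sqrt\Delta$ chosen so that $\Delta\le D_\pm\le C\Delta$. The density $p=1$ gives a forward model and $\tilde p=e^h$ a backward model, each with a uniform cause. Since $D(p\|\tilde p)=D_+$, we get $m^*_{a,b}\ge c/\Delta$.

**Arbitrary densities, $d=1$.** Take $f(x)=x+c_0\ell^{1+\alpha}\psi(x/\ell)$ with a small constant $c_0$. Then $D_\pm\asymp\ell^{1+2\alpha}$, and we choose $\ell$ so that $\Delta\le D_\pm\le C\Delta$. As $\psi'$ takes both signs, there are positive densities $q_\pm$ with $\int hq_\pm=\pm M$, where $M\asymp\ell^\alpha\asymp\Delta^{1-\beta/2}$.

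The mixture $\frac{1+z}2q_++\frac{1-z}2q_-$ has score $zM$. It gives a forward model for $z=-D_+/M$ and a backward model for $z=D_-/M$. Both values are $O(\Delta^{\beta/2})$. The relative entropy of the two mixtures is at most that of their mixing weights, which is $O(\Delta^\beta)$. By (8),

$$m^*(\Delta,\delta)\ge c\,\Delta^{-\beta}\log(1/\delta).\tag{9}$$

### 4.2 Hiding the direction between the data points

We place oscillations like those of Example 1 in many small cells. Each cell has a random weight $w$ and a random sign $\sigma$. One observation in a cell will carry no information on the sign. Larger groups of observations are made uninformative by the following choice of $(w,\sigma)$.

**Lemma 4 (matching moments)**
Let $0<a'<b'$ and $k\ge2$. There is a random pair $(w,\sigma)\in[a',b']\times\{\pm1\}$ with

$$\mathbb E\,\sigma w^j=0\quad(2\le j\le k),\qquad-\mathbb E\,\sigma w=\frac{\mathbb Ew}{\cosh\big((k-1)\tau(a',b')\big)} .$$

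**Proof**: Let $w_1,\dots,w_k$ be the extremal points of $T_{k-1}$, transferred to $[a',b']$. Let $l_i$ be the value at $0$ of the $i$-th Lagrange polynomial for these nodes. Then $\sum_il_iw_i^{j-1}$ equals $1$ for $j=1$ and $0$ for $2\le j\le k$. The $l_i$ alternate in sign, so

$$\sum_i|l_i|=T_{k-1}\Big(\frac{b'+a'}{b'-a'}\Big)=\cosh\big((k-1)\tau(a',b')\big).$$

Give $(w_i,-\operatorname{sign}l_i)$ probability proportional to $|l_i|/w_i$. □

**The construction.** Fix $\varepsilon,\kappa\in(0,1/2]$ and a nonnegative $\chi\in C_c^\infty((0,1)^d)$ with $\int\chi=1$. Divide $A:=[0,\kappa]^d$ into cells of side $\ell$, where $\kappa/\ell$ is an integer. Put $t:=c_0\ell^\alpha$.

Each cell has parameters $(w,\sigma,\theta)$ and local coordinates $z\in[0,1]^d$. On it we define the function and an unnormalized density by

$$f(x)=x+\sigma t\ell\,\chi(z)\sin(2\pi z_1+\theta)\,e_1,\qquad\mu(x)=w\big(1+\varepsilon\cos(2\pi z_1+\theta)\big).\tag{10}$$

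Outside $A$ we put

$$f(x)=x+s\psi(x)e_1,\qquad\mu(x)=w_0+r\,\partial_1\psi(x),\qquad w_0:=\frac{1-\kappa^d\,\mathbb Ew}{1-\kappa^d}.\tag{11}$$

The supports are disjoint, so $\|f-\mathrm{id}\|_{C^{1+\alpha}}\le C(c_0+s)$. Hence $f\in\mathcal F$ for small $c_0$ and $s$. The total mass $|\mu|$ does not depend on $r$ or $s$, and we set $p_X:=\mu/|\mu|$. The numbers $r$ and $s$ will enforce (2).

**Lemma 5 (hidden oscillations)**
Let $\ell\to0$. Let $k\ge2$, $W\ge1$, $\lambda>0$ and the law of $(w,\sigma)\in(0,W]\times\{\pm1\}$ depend on $\ell$. Suppose that $\mathbb Ew$ stays bounded, $w_0\ge1/2$, $\mathbb E\sigma w^j=0$ for $2\le j\le k$, and $g:=-\mathbb E\sigma w>0$. Suppose also that $n:=\lambda\ell^{-d}\to\infty$ and

$$\frac{(1+\lambda)W^2\ell^\alpha}g\to0,\qquad W^2\ell^d\to0,\qquad\ell^{-d}\sum_{l>k}\frac{(2\lambda W)^l}{l!}\to0 .\tag{12}$$

Then, for small $\ell$, every rule using at most $n/2$ pairs errs with probability greater than $1/3$ on some model of strength at least $cg\ell^\alpha$. This model has the form (10)–(11) with $r,s=o(1)$ and $|\mu|=1+o(1)$.

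**Proof**: Under the *forward prior*, the cells receive independent copies of $(w,\sigma)$ and independent uniform phases $\theta$. Under the *backward prior*, $\sigma$ is replaced by $-\sigma$. We write $\mathbb E_+$ and $\mathbb E_-$ for the two expectations.

*Step 1: enforcing the postulate.* Let $H:=\int_Ah\mu$. On a cell,

$$h=\sigma t\,\partial_{z_1}\big(\chi\sin(2\pi z_1+\theta)\big)+O(t^2).$$

Integration by parts shows that this cell contributes to $H$ the amount

$$w\ell^d\Big(2\pi\varepsilon\sigma t\int\chi(z)\sin^2(2\pi z_1+\theta)\,dz+O(t^2)\Big).\tag{13}$$

Thus $\mathbb E_\pm H=\mp\eta+O(t^2)$, where $\eta:=\pi\varepsilon\kappa^dtg$. We have $\eta\le Ct$, and $t^2=o(\eta)$ by (12). Moreover $\mathbb E_\pm|\mu|=1$, and for every realization

$$D_\pm=s^2/2+O(s^3+t^2).$$

Put $R_\pm:=H\pm|\mu|D_\pm$. The forward and backward conditions in (2) read, respectively,

$$R_\pm+w_0\int_{Q\setminus A}h+r\,\Gamma=0,\qquad\Gamma:=\int\partial_1\psi\,\log(1+s\,\partial_1\psi)=s+O(s^2).\tag{14}$$

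The difference

$$\mathbb E_+R_+-\mathbb E_-R_-=-2\eta+s^2+O(s^3+t^2)$$

is continuous in $s$. We fix a deterministic $s>0$ with $s^2=(2+o(1))\eta$ at which it vanishes. Under each prior, we then define $r$ as the solution of the corresponding equation (14). By the choice of $s$, this random number has the same mean $\bar r=O(s)$ under both priors.

*Step 2: the adjustment cannot be detected.* The cells contribute independently to $H$, $|\mu|$ and $D_\pm$. Their contributions are bounded by $CtW\ell^d$, $W\ell^d$ and $Ct^2\ell^d$, respectively. As $D_\pm\le Ct$, it follows that $\mathrm{Var}|\mu|\le W^2\ell^d\to0$ and $\mathrm{Var}\,R_\pm\le Ct^2W^2\ell^d$. Therefore

$$n\,\mathrm{Var}\,r\le C\lambda W^2t^2/\eta\le C\lambda W^2\ell^\alpha/g\to0 .$$

So there is $\zeta\to0$ such that, with probability $1-o(1)$ under either prior,

$$n(r-\bar r)^2\le\zeta\qquad\text{and}\qquad\big||\mu|-1\big|\le\zeta .$$

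Condition both priors on this event. Then $\mu>0$, and the priors are supported on exact forward and backward models, respectively, of strength at least $\eta/2$.

Suppose we observe a Poisson process of intensity $n\mu$, together with the values of $f$ at its points. Replacing $r$ by $\bar r$ changes its law by relative entropy at most $Cn(r-\bar r)^2\le C\zeta$. Removing the conditioning afterwards costs $o(1)$ in total variation. After these two changes, the data outside $A$ have the same law under both priors and are independent of the data in $A$. The data in different cells are i.i.d.

*Step 3: one cell.* Given $(w,\sigma)$, the number of points in a cell is Poisson with mean $\lambda w$, whatever the phase. Given that there are $j$ points, the law $K_{j,\sigma}$ of the data, averaged over $\theta$, does not depend on $w$.

For $j=1$, the position $z$ is uniform. The angle $2\pi z_1+\theta$, taken modulo $2\pi$, is independent of $z$ and has an even density proportional to $1+\varepsilon\cos$. Its sine is therefore symmetrically distributed, and $K_{1,+}=K_{1,-}$. Trivially $K_{0,+}=K_{0,-}$. The two laws of the cell thus differ by

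$$\sum_{j\ge2}\mathbb E\Big[\sigma e^{-\lambda w}\frac{(\lambda w)^j}{j!}\Big](K_{j,+}-K_{j,-}).$$

Expand the exponential. All terms of degree at most $k$ in $w$ vanish, so the total variation distance is at most

$$\sum_{i+j>k}\frac{(\lambda W)^{i+j}}{i!\,j!}=\sum_{l>k}\frac{(2\lambda W)^l}{l!}.$$

Summing over the cells and using (12), we find that the two Poisson experiments are at distance $o(1)$.

With probability $1-o(1)$ the process has at least $n/2$ points, and randomly selected points form an i.i.d. sample from the model. A rule with errors at most $1/3$ would therefore force a distance of at least $1/3-o(1)$, a contradiction. □

**Proof of the lower bound on $m^*$ in Theorem 1**: Take $\varepsilon=\kappa=1/2$ and $k=\lceil2\log(1/\ell)\rceil$. Apply Lemma 4 on $[1,k^2]$, where $(k-1)\tau(1,k^2)\le2$, and divide $w$ by its mean. Then $\mathbb Ew=w_0=1$ and $g\ge1/\cosh2$, and we may take $W=k^2$.

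With $\lambda=1/(20k)$, the series in (12) is at most $\sum_{l>k}(e/10)^l\le e^{-k}\le\ell^2$. So all conditions of Lemma 5 hold. Choosing $\ell\asymp\Delta^{1/\alpha}$ with $cg\ell^\alpha\ge\Delta$ gives

$$m^*(\Delta,\delta)\ge\frac{\lambda}{2\ell}\ge c\,\frac{\Delta^{-1/\alpha}}\Lambda .$$

Combine this with (9). □

**Proof of the lower bound in Theorem 3 for $\alpha<d$**: Fix $a<a'<1<b'<b$ and put $\tau':=\tau(a',b')$. Choose $\varepsilon$ with $[a'(1-\varepsilon),b'(1+\varepsilon)]\subset(a,b)$. Choose $\kappa$ so small that $\max(a',1/2)\le w_0\le b'$ for every law of $w$ on $[a',b']$. The models in Lemma 5 have $\|h\|_\infty=o(1)$, so both of their marginal densities eventually lie in $[a,b]$.

Apply Lemma 4 with $k=\lceil\sqrt{\Lambda/\tau'}\rceil$. Then $g\ge a'e^{-k\tau'}$. Take

$$W=b',\qquad\ell^\alpha\asymp\Delta e^{k\tau'},\qquad\lambda=\frac{\ell^{d/k}}{2W},$$

with the constant chosen so that $cg\ell^\alpha\ge\Delta$. The first expression in (12) is $O(\Delta e^{2k\tau'})=o(1)$, the second is $O(\ell^d)$, and the third is at most $\sum_{l>k}1/l!=o(1)$. Finally,

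$$\log n=\frac d\alpha\Big(1-\frac1k\Big)(\Lambda-k\tau')+O(1)=\frac d\alpha\big(\Lambda-2\sqrt{\tau'\Lambda}\big)+O(1).$$

Lemma 5 gives $m^*_{a,b}\ge n/2$. Now let $[a',b']$ increase to $[a,b]$. □

### 4.3 The slope estimator misses the logarithm

**Proof of the lower bound on $m^{\rm IGCI}$**: By (9), it suffices to treat $\alpha<1/\sqrt2$ and to show that (1) fails for every $m$ with $c\Delta^{-\beta}\le m\le c'\Delta^{-1/\alpha}$, for some $c'>0$. In this range $m\Delta\to\infty$.

Use (10)–(11) with $d=1$, $\varepsilon=\kappa=1/2$ and $(w,\sigma,\theta)=(1,-1,0)$ in every cell. Then $|\mu|=1$, and $\eta:=-\int_Ah\mu\asymp t$ by (13). Take $s=\sqrt\eta$, so that $D_+=(1/2+o(1))\eta$. Solve the forward equation (14), which gives $r=O(s)$. Choose $\ell\asymp\Delta^{1/\alpha}$ with $\eta\ge3\Delta$. We obtain a forward model of strength at least $\Delta$ with $p_X\le2$ and

$$\int_{1/2}^1h\,p_X=\eta-D_+=(1/2+o(1))\eta .$$

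On $[1/2,1]$, both $|h|$ and the Lipschitz constant of $h$ are $O(s)$. Hence the gaps in this half, together with the gap containing $1/2$, contribute to (1) the amount

$$\frac1m\sum_{x_i>1/2}h(x_i)+O(s/m).$$

The first term has standard deviation $O(s/\sqrt m)=o(\eta)$. So this contribution exceeds $\eta/4$ with probability $1-o(1)$.

On $A$ we have $|f-\mathrm{id}|\le Ct\ell$ and $|f'-1|\le Ct$. A gap of length $\xi$ in $A$ therefore has log-slope at most $Ct\min(1,\ell/\xi)$ in modulus. A given data point has another one within distance $\sqrt{\ell/m}$ to its right with probability at most $2\sqrt{m\ell}$. Thus the gaps in $A$ contribute at most $Ct\sqrt{m\ell}$ in expected modulus.

If $c'$ is small, Markov's inequality makes this contribution smaller than $\eta/4$ with probability at least $0.95$. Then $\hat C_m>0$ with probability at least $0.9$, although the model is forward. □

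This completes the proofs of Theorems 1 and 3.

### 4.4 Inputs close to a hyperplane

On the line, a concentrated input produces short gaps, and these reveal the derivative. In higher dimensions the input can concentrate in one direction only.

**Proof of Theorem 2**: Fix $m$. Let $\chi_0\in C_c^\infty((0,1/2)^d)$ equal $1$ on $[1/8,3/8]^d$. In this proof, $x^{(1)}$ and $x^{(2)}$ denote the first two coordinates of $x$. For $\sigma=\pm1$ put

$$f(x)=x+\Big[\chi_0(x)\Big(\sigma c_1\big(x^{(1)}-\tfrac14\big)+\xi(x^{(2)})\Big)+s\psi(x)\Big]e_1 .$$

Here $\xi$ is a random polynomial of degree less than $m$. Its coefficients are i.i.d. uniform on an interval around $0$ so short that always $\|\chi_0\xi\|_{C^{1+\alpha}}\le c_1$. There is $s_0>0$, independent of $m$, such that $f\in\mathcal F$ whenever $0\le c_1,s\le s_0$.

For small $\zeta>0$, let $X$ be uniform on $Q$ with probability $\zeta$. Otherwise let it be uniform on the slab

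$$\{x\in[1/8,3/8]^d:\ |x^{(1)}-1/4|\le\zeta\}.$$

On the slab $h=\log(1+\sigma c_1)$, so $C_{X\to Y}=(1-\zeta)\log(1+\sigma c_1)-\zeta D_+$. Hence $\sigma=-1$ gives a forward model, and $\sigma=+1$ a backward model, provided that, respectively,

$$D_+=-\log(1-c_1),\qquad D_-+\zeta D_+=(1-\zeta)\log(1+c_1).$$

Both left-hand sides are continuous and strictly increasing in $s$. They are $O(c_1^2)$ at $s=0$ and at least $cs_0^2$ at $s=s_0$. Fix $c_1$ sufficiently small, independently of $m$. Then for every $\xi$ each equation has a unique solution $s\in(0,s_0)$. For small $\zeta$, the resulting models have strength at least $\Delta_0:=c_1/2$.

With probability at least $1-m\zeta$, all $m$ inputs come from the slab component. The data then consist of the inputs, whose law does not depend on $\sigma$, and the numbers

$$y_i^{(1)}-x_i^{(1)}=\xi(x_i^{(2)})+\sigma c_1\big(x_i^{(1)}-\tfrac14\big).$$

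The coordinates $x_i^{(2)}$ are almost surely distinct, and their law does not depend on $\zeta$. Given these coordinates, the vector $(\xi(x_i^{(2)}))_{i\le m}$ has a density on $\mathbb R^m$, because the Vandermonde matrix is invertible. Changing $\sigma$ translates this density by at most $2c_1\zeta$ in each coordinate.

Translation is continuous in $L^1$. By dominated convergence, the total variation distance between the two laws of the data tends to $0$ as $\zeta\to0$. So no rule based on $m$ pairs has worst-case error below $1/2$. □

## 5 Discussion

We have determined how far the estimation step of IGCI can be improved for the uniform reference measure. For real variables there is little room. The original estimator has the optimal order at every error probability $\delta\le1/3$ once $\alpha\ge1/\sqrt2$, and for rougher functions it loses at most one logarithm. Inequality (3) supplies a confidence statement when $\alpha$ and $L$ are known.

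For vectors, smoothness of the function and exact validity of the postulate give no uniform guarantee at any sample size. This does not rule out consistency for each fixed model. With two-sided bounds on the input density, order $1/\Delta$ observations suffice precisely when $\alpha\ge d$.

The upper bounds use the postulate only through the sign of $C_{X\to Y}$ and the inequality $\int h^2\le C|C_{X\to Y}|$. They therefore remain valid if (2) holds only up to a constant factor. The corrected estimators are designed to attain the rates, and we have not evaluated them on data. Gaussian reference measures and noisy observations are not covered by our results.
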